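# Obstructions and minimal time for the local controllability of the Cahn–Hilliard–Burgers equation around the critical steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bag, Dharmatti, Majumdar and Mitra proved that the one-dimensional Cahn–Hilliard–Burgers equation, controlled through the concentration, is locally null controllable in any time around steady states whose concentration is a constant other than $0,\pm1$. We study the three excluded values. If the control region is not dense, there are arbitrarily small perturbations that can be removed in a short time $T$ only along trajectories of amplitude at least $cT^{-1/2}$, whatever the control. The minimal time $T^*$ for local null controllability *with small controls* vanishes if and only if the control region is dense. We then introduce a sequence of explicit quadratic forms. If all of them change sign, $T^*$ is finite. If one of them is coercive, $T^*$ is infinite. Both cases occur: $T^*<\infty$ for a fluid at rest with small or large viscosity, while $T^*=\infty$ for certain steady flows with large viscosity and arbitrarily small Reynolds number, when the control acts near one wall.

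## 1. Introduction

The Cahn–Hilliard–Burgers equation is a one-dimensional version of the diffuse interface model for a mixture of two fluids. Let $\gamma>0$, let $F(r)=(r^2-1)^2$, and let $\mathcal O\subset(0,1)$ be open and nonempty. In $Q_T=(0,T)\times(0,1)$, the velocity $u$ and the concentration $\phi$ satisfy

$$
\begin{cases}
u_t-\gamma u_{xx}+uu_x=-\phi_{xx}\phi_x+F'(\phi)\phi_x+f_s,\\
\phi_t+u\phi_x+\phi_{xxxx}=(F'(\phi))_{xx}+\chi_{\mathcal O}h,\\
u=\phi_x=\phi_{xxx}=0\quad\text{at }x=0,1,
\end{cases}\tag{1.1}
$$

where $h$ is the control. We consider steady states $(\bar u,\bar\phi)$ with $\bar\phi$ constant, $\bar u\in H^2\cap H^1_0(0,1)$ and $-\gamma\bar u''+\bar u\bar u'=f_s$.

For small $f_s$, local null controllability in any time is proved in [1] under the hypothesis $F'(\bar\phi)\neq0$. This excludes the pure phases $\bar\phi=\pm1$ and the even mixture $\bar\phi=0$. Our aim is to find how much of that result survives at these states. **Throughout, $\bar\phi\in\{0,1,-1\}$.** We do not assume that $f_s$ is small.

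Put $\beta=F''(\bar\phi)\in\{-4,8\}$ and
$$G(r)=F(\bar\phi+r)-F(\bar\phi)=\tfrac\beta2r^2+4\bar\phi r^3+r^4,\qquad S(\psi)=\tfrac12\psi_x^2-G(\psi).$$
Then $w=u-\bar u$ and $\psi=\phi-\bar\phi$ solve

$$
\begin{cases}
w_t+Lw=-\big(S(\psi)+\tfrac12w^2\big)_x,\\
\psi_t+A\psi=-w\psi_x+(G'(\psi)-\beta\psi)_{xx}+\chi_{\mathcal O}h,\\
(w,\psi)(0)=(w_0,\psi_0).
\end{cases}\tag{1.2}
$$

Here $Lw=-\gamma w''+(\bar uw)'$ with Dirichlet conditions, and
$$A\psi=\psi''''-\beta\psi''+\bar u\psi',\qquad D(A)=\{\psi\in H^4:\ \psi'=\psi'''=0\text{ at }0,1\}.$$
The stress $S$ has no linear part, so the linearized control does not reach any mode of the velocity.

As in [1], we set $H^2_1=\{\psi\in H^2:\psi'(0)=\psi'(1)=0\}$, and solutions are mild solutions with
$$w\in\mathcal W_T=C([0,T];L^2)\cap L^2(0,T;H^1_0),\qquad\psi\in\mathcal Z_T=C([0,T];L^2)\cap L^2(0,T;H^2_1).$$
We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and, for controls, of $L^2((0,T)\times\mathcal O)$.

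**Definition 1.1.** System (1.2) is *locally null controllable with small controls* in time $T$ if, for every $\eta>0$, all data in some neighborhood of $0$ in $L^2\times L^2$ can be driven to $0$ at time $T$ by a control with $\|h\|\le\eta$. We denote by $T^*\in[0,\infty]$ the infimum of these times.

The fixed point argument of [1] can be run in an arbitrarily small ball, so it gives $T^*=0$ when $F'(\bar\phi)\ne0$. Our first result shows that this hypothesis cannot be removed. It puts no restriction on the control.

**Theorem 1.2.** *Assume $\overline{\mathcal O}\neq[0,1]$. There exist $c,T_0>0$ and $w^\sharp\in C_c^\infty(0,1)$ with the following property. For all $0<T\le T_0$, $\varepsilon>0$ and $h\in L^2((0,T)\times\mathcal O)$, a solution of (1.2) with data $(\varepsilon w^\sharp,0)$ and $w(T)=0$ satisfies*
$$\|w\|_{L^\infty(Q_T)}+\|\psi\|_{L^\infty(Q_T)}\ge c\,T^{-1/2}.$$

The bound does not depend on $\varepsilon$.

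To describe long times, let $0<\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $L^*\sigma=-\gamma\sigma''-\bar u\sigma'$. Let $\sigma_j$ be real eigenfunctions, and put $\theta_j=\sigma_j'$. For complex-valued $\Psi$, define
$$q_j(\Psi)=\int_0^1\theta_j\big(|\Psi'|^2-\beta|\Psi|^2\big)\,dx,$$
$$\mathcal N_j=\big\{\Psi\in D(A):\ A\Psi=z\Psi\text{ a.e. outside }\mathcal O,\text{ for some }z\in\mathbb C\text{ with }\operatorname{Re}z=\lambda_j/2\big\}.$$

**Theorem 1.3.**

1. *$T^*=0$ if and only if $\mathcal O$ is dense in $(0,1)$.*
2. *If, for every $j\geq1$, the form $q_j$ takes both signs on $\mathcal N_j$, then $T^*<\infty$.*
3. *Suppose that, for some $j$, some sign and some $c_0>0$, we have $\pm q_j(\Psi)\ge c_0\|\Psi\|_{H^1}^2$ on $\mathcal N_j$. Then $T^*=\infty$. More precisely, there are $\delta>0$ and $w^\sharp\in H^1_0$ such that, for all $T,\varepsilon>0$, no solution with $\|w\|_{L^\infty(Q_T)}+\|\psi\|_{L^\infty(Q_T)}\le\delta$ joins $(\varepsilon w^\sharp,0)$ to $0$ in time $T$.*

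The condition in item 2 is automatic for all but finitely many $j$ (Section 6). Items 2 and 3 leave open only the borderline case in which some $q_j$ is semidefinite and none is coercive. Each of the two situations occurs.

**Theorem 1.4.**

1. *Let $\bar u=0$ and $\overline{\mathcal O}\ne[0,1]$. Then $0<T^*<\infty$ for all sufficiently small and all sufficiently large $\gamma$.*
2. *Let $\mathcal O\subset(0,1/5)$. There are functions $v\in C^\infty([0,1])\cap H_0^1$, arbitrarily small in $H^2$, such that $T^*=\infty$ around $(\gamma v,\bar\phi)$ for all sufficiently large $\gamma$.*

**Remark 1.5.** The stationary equation for $\bar u/\gamma$ involves only $f_s/\gamma^2$. In item 2 this quantity is as small as we wish, which is the smallness needed for the fixed point construction of $\bar u$ in [1]. The force is not small in absolute terms. Thus, for a fixed control region and a fixed large viscosity, a flow of small Reynolds number can turn a finite minimal time into an infinite one.

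For Theorem 1.2, a De Giorgi iteration shows that the concentration barely enters the uncontrolled region below the amplitude $T^{-1/2}$. A Hardy inequality then gives a sign to a weighted integral of the stress. The obstruction in arbitrary time comes from a Laplace transform along the line $\operatorname{Re}z=\lambda_j/2$. For the positive results, rapid oscillations of $\psi$ in $\mathcal O$ imitate any nonnegative stress. This is enough to drive an open cone of velocities exactly to zero in a short time. It then remains to reach that cone approximately.

We next describe the closest earlier work. Parabolic systems coupled through odd powers are locally null controllable, by Coron, Guerrero and Rosier [5] and Le Balc'h and Takahashi [9]. Even powers are ruled out by the maximum principle [9]. That argument does not apply here, since the force is the derivative of a stress of variable sign. Roy and Takahashi [14] recently controlled a nematic flow in dimensions two and three through a quadratic gradient coupling. They use a return trajectory whose force is absorbed by the pressure, and there is no pressure in (1.1).

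Quadratic obstructions for scalar controls are due to Marbach [10] for the Burgers equation and to Beauchard and Marbach [2] for other parabolic equations. The latter also construct a system in which infinitely many directions are recovered at second order. Nguyen and Tran [13] extended Marbach's obstruction to every finite time. For the KdV equation at certain critical lengths, finitely many lost directions are recovered in large time (Cerpa [3], Cerpa and Crépeau [4]) but not in small time with small controls (Coron, Koenig and Nguyen [6], Zhuo and Liu [15]).

We borrow from [6, 13] the Fourier transform in time of trajectories going from zero to zero, and from [3, 4] the use of second-order terms in large time. The oscillations go back to Nash [12], and our final iteration is of the kind surveyed in [11]. To our knowledge, no lower bound for (1.1), and no result at its critical states, has appeared before.

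Section 2 collects well-posedness results and two linear control results. Section 3 proves Theorem 1.2. Sections 4 and 5 prove the negative and positive parts of Theorem 1.3. Section 6 proves Theorem 1.4, and Section 7 lists open problems.

## 2. Well-posedness and linear controls

Let $\mu(x)=\exp(\gamma^{-1}\int_0^x\bar u)$. The operator $L^*=-\gamma\mu^{-1}\partial_x\mu\,\partial_x$ is self-adjoint in $L^2(\mu\,dx)$, and we normalize the $\sigma_j$ in this space. The functions $e_j=\mu\sigma_j$ satisfy $Le_j=\lambda_je_j$. Every $w\in L^2$ equals $\sum_j\langle w,\sigma_j\rangle e_j$, and $\|w\|^2\asymp\sum_j\langle w,\sigma_j\rangle^2$. Sturm–Liouville theory gives
$$\lambda_j\asymp j^2,\qquad\|\theta_j\|_\infty\le Cj,\qquad\|\theta_j'\|_\infty\le Cj^2.\tag{2.1}$$

Let $\mathcal K_Tg$ be the value at time $T$ of the solution of $w_t+Lw=-g_x$, $w(0)=0$. Then
$$\langle\mathcal K_Tg,\sigma_j\rangle=\iint_{Q_T}e^{-\lambda_j(T-t)}\theta_j\,g.\tag{2.2}$$
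We write $S_2(\psi)=\frac12(\psi_x^2-\beta\psi^2)$ for the quadratic part of the stress. The linearized concentration equation is
$$\psi_t+A\psi=\chi_{\mathcal O}h.\tag{2.3}$$

**Lemma 2.1.** *Solutions of (1.2) are unique. For each $T_1>0$ there are $r_0,C>0$ such that the following hold for $T\le T_1$ and $r\le r_0$.*

*(i) If $\|w_0\|\le r^2$ and $\|\psi_0\|+\|h\|\le r$, the solution exists and has norm at most $Cr$ in $\mathcal W_T\times\mathcal Z_T$. If $\psi^1$ solves (2.3) with data $\psi_0$, then*
$$\|\psi(T)-\psi^1(T)\|\le Cr^2,\qquad\|w(T)-e^{-TL}w_0-\mathcal K_TS_2(\psi^1)\|\le Cr^3.$$

*(ii) If $\psi_0=0$ and $\|w_0\|_{H^1_0}+\|h\|\le r$, then $|w|+|\psi|\le Cr$ in $Q_T$.*

*(iii) Every bounded solution with $\psi_0=0$ satisfies $\psi\in L^2(0,T;D(A))\cap H^1(0,T;L^2)$.*

*Proof.* The linear equations map $L^2$ data and $L^1(0,T;L^2)$ sources boundedly into $\mathcal W_T$ and $\mathcal Z_T$ (see [1, Proposition 2.3]). The nonlinear terms are combinations of
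$$ww_x,\quad\psi_x\psi_{xx},\quad\psi^k\psi_x\ (1\le k\le3),\quad w\psi_x,\quad\psi^k\psi_{xx},\quad\psi^{k-1}\psi_x^2\ (k=1,2).$$
Since $H^1\subset L^\infty$, these are bounded multilinear maps into $L^1(0,T;L^2)$ for the norms $\|w\|_{L^2H^1}$ and $\|\psi\|_{L^2H^2}+\|\psi\|_{L^4H^1}$. These norms are controlled by those of $\mathcal W_T$ and $\mathcal Z_T$, and they are small on short time intervals. Uniqueness follows.

The contraction principle gives a solution of norm $O(r)$. All nonlinear terms are at least quadratic, so $w=O(r^2)$ in $\mathcal W_T$ and $\psi-\psi^1=O(r^2)$ in $\mathcal Z_T$. Hence $(S(\psi)+w^2/2-S_2(\psi^1))_x=O(r^3)$ in $L^1(0,T;L^2)$, which proves (i).

The same contraction works with $w\in L^2H^2\cap H^1L^2\subset C([0,T];H^1)$ and $\psi\in L^2D(A)\cap H^1L^2\subset C([0,T];H^2)$, and gives (ii).

For (iii), we have $\|\psi_x^2\|\le3\|\psi\|_\infty\|\psi_{xx}\|$. So the source in the second equation lies in $L^2(Q_T)$, and maximal regularity applies. ∎

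We use two known results. There are $m\ge1$ and $C>0$ such that, for $0<\tau\le1$, each of the following equations is null controllable in $L^2$ in time $\tau$, with $L^2$ controls and cost at most $e^{C/\tau^m}$.

- Equation (2.3). This follows in the usual way from Guzmán's Carleman estimate [8, Proposition 3.1]; see also [1, Theorem 3.3].
- The Neumann problem for $PV:=V_t-\gamma V_{xx}+\bar uV_x$, with the control in any fixed open interval [7].

**Lemma 2.2.** *Let $\omega_0\Subset(0,1)$ be an open interval. For $0<\tau\le1$ and $y\in L^2$, there is $g$ supported in $[0,\tau]\times\omega_0$ with*
$$e^{-\tau L}y+\mathcal K_\tau g=0,\qquad\|g\|_\infty\le e^{C/\tau^m}\|y\|.$$

*Proof.* Let $V_0(x)=\int_0^xy$. Let $V$ be a null-controlled solution of the Neumann problem from $V_0$, with control in an interval $\omega_1\Subset\omega_0$. Let $\hat V$ be the free solution, so $|\hat V|\le\|y\|$. Take $\xi\in C_c^\infty(\omega_0)$ equal to $1$ near $\overline{\omega_1}$. Take $\zeta(t)$ with $\zeta(0)=1$, $\zeta(\tau)=0$ and $|\zeta'|\le C/\tau$.

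The function $\tilde V=(1-\xi)V+\xi\zeta\hat V$ joins $V_0$ to $0$, and
$$-g:=P\tilde V=\xi\zeta'\hat V+[P,\xi](\zeta\hat V-V).$$
The function $U=\zeta\hat V-V$ vanishes at $t=0$ and solves $PU=\zeta'\hat V$ near $\operatorname{supp}\xi'$. Interior parabolic regularity bounds $U$ and $U_x$ there by $e^{C/\tau^m}\|y\|$. Finally, $w=\tilde V_x$ solves $w_t+Lw=-g_x$ and joins $y$ to $0$. ∎

## 3. A lower bound for fast controlled trajectories

Choose $x_0$ and a small $d>0$ such that the intervals $J_k=(x_0-kd,x_0+kd)$ satisfy $\overline{J_6}\subset(0,1)\setminus\overline{\mathcal O}$. In this section we consider a solution with
$$\psi_0=0,\qquad\|w\|_{L^\infty(Q_T)}+\|\psi\|_{L^\infty(Q_T)}\le\eta T^{-1/2},\qquad T\le T_0.\tag{3.1}$$
The parameters are chosen small in the order $d$, $\eta$, $T_0$. Constants $C_d$ may depend on $d$ but not on $\eta$ or $T$. We assume $T_0\le\eta^2$ and $\|\bar u\|_\infty\le\eta T_0^{-1/2}$, so that $|u|\le2\eta T^{-1/2}$.

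### 3.1. Local estimates for the concentration

Let $I'\subset I\subset J_6$ be concentric intervals whose endpoints are at distance $1/\Lambda$. Take $\zeta\in C_c^\infty(I;[0,1])$ equal to $1$ on $I'$, with $|\zeta'|^2+|\zeta''|\le C\Lambda^2$. On $I$ we have $\psi_t+\psi_{xxxx}+u\psi_x=(G'(\psi))_{xx}$. By Lemma 2.1(iii) we may multiply by $2\zeta^4\psi$ and integrate. With $\tilde G(s)=\int_0^srG''(r)\,dr$, this gives
$$\frac d{dt}\int\zeta^4\psi^2+2\int\zeta^4\big(\psi_{xx}^2+G''(\psi)\psi_x^2\big)=2\int(\zeta^4)''\big(\psi_x^2-\psi\psi_{xx}+\tilde G(\psi)\big)-2\int\zeta^4u\psi\psi_x.$$
We have $G''(r)\ge6r^2-16$, $|\tilde G(r)|\le C(r^2+r^4)$ and $|(\zeta^4)''|\le C\Lambda^2\zeta^2$. Moreover,
$$\int\zeta^2\psi_x^2\le\|\zeta^2\psi_{xx}\|\,\|\psi\|_{L^2(I)}+C\Lambda^2\|\psi\|_{L^2(I)}^2.$$
Young's inequality therefore yields
$$\frac d{dt}\int\zeta^4\psi^2+\int\zeta^4\big(\psi_{xx}^2+12\psi^2\psi_x^2\big)\le C\Lambda^4\int_I(\psi^2+\psi^4)+2\int\zeta^4|u\psi\psi_x|.\tag{3.2}$$

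**Lemma 3.1.** *Under (3.1), $\sup_t\int_{J_3}\psi^2\le1$.*

*Proof.* Put
$$E(I)=T\Big(\sup_t\int_I\psi^2+\int_0^T\!\!\int_I\psi^2\psi_x^2\Big).$$
In (3.2) use $2|u\psi\psi_x|\le u^2+\psi^2\psi_x^2$ and $\psi^2\le1+\psi^4$. This gives
$$E(I')\le C\Lambda^4\Big(T\eta^2+T\int_0^T\!\!\int_I\psi^4\Big).$$
By (3.1), $E(J_5)\le C_d\eta^4\le1$.

For $J_4\subset I\subset J_5$, apply to $f=\psi^2$ the Nash inequality
$$\|f\|_{L^2(I)}^2\le C_d\big(\|f\|_{L^1(I)}^{4/3}\|f'\|_{L^2(I)}^{2/3}+\|f\|_{L^1(I)}^2\big).$$
Hölder's inequality in time gives $T\int_0^T\!\int_I\psi^4\le C_d(E(I)^{5/3}+E(I)^2)$. Hence
$$E(I')\le C_d\Lambda^4\big(T\eta^2+E(I)^{5/3}\big).\tag{3.3}$$

Suppose that $E(J_4)^{5/3}>T\eta^2$. Then the numbers $E_n=E(J_{4+2^{-n}})$ satisfy $E_{n+1}\le C_d16^nE_n^{5/3}$. For small $\eta$, induction gives $E_n\le16^{-3n/2}E_0$. So $E(J_4)=0$, a contradiction.

Thus $E(J_4)^{5/3}\le T\eta^2$, and (3.3) gives $E(J_3)\le C_dT\eta^2\le T$. ∎

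**Lemma 3.2.** *Under (3.1),*
$$\int_0^T\|\psi\|_{H^1(J_1)}^2\,dt\le C_d\sqrt T\int_0^T\!\!\int_{J_2}\psi_x^2.$$

*Proof.* Let $X'=\int_0^T\|\psi\|_{H^1(J_2)}^2$, and use (3.2) with $I=J_2$ and $I'=J_1$. By Lemma 3.1, $\int_{J_2}\psi^4\le\|\psi\|_{L^\infty(J_2)}^2\le C_d\|\psi\|_{H^1(J_2)}^2$. Also,
$$2\iint\zeta^4|u\psi\psi_x|\le4\eta\,\sup_t\|\zeta^2\psi\|\,\sqrt{X'}.$$
After absorption,
$$\sup_t\int_{J_1}\psi^2+\int_0^T\!\!\int_{J_1}\psi_{xx}^2\le C_dX'.$$
Interpolation gives $\int_0^T\|\psi\|_{H^1(J_1)}^2\le C_d\sqrt T\,X'$. By the Poincaré inequality, $X'\le C_d\int_0^T\big(\int_{J_2}\psi_x^2+\int_{J_1}\psi^2\big)$, and the last term is absorbed for small $T_0$. ∎

Now set
$$K=\sqrt{\eta/T},\qquad\rho(x)=e^{-K\operatorname{dist}(x,J_2)},\qquad X=\iint_{Q_T}\rho\,\psi_x^2.$$
We take $T_0$ so small that $Kd\ge1$ and $Ke^{-Kd}\le1$.

**Lemma 3.3.** *Under (3.1), $\iint_{Q_T}\rho\,|G(\psi)|\le X/8$.*

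*Proof.* Fix $t$, and put $D=\int\rho\psi_x^2$ and $B=2\psi(x_0)^2+6dD$. By the Cauchy–Schwarz inequality,
$$\rho(x)|\psi(x)-\psi(x_0)|^2\le(2d+1/K)D\le3dD.$$
Hence $\rho\psi^2\le B$ everywhere. Since $|G(\psi)|\le6(1+\psi^2)\psi^2$, Lemma 3.1 gives $\int_{J_3}\rho|G(\psi)|\le12B$.

Outside $J_3$ we use $1+\psi^2\le2\eta K^2$. Let $x_2=x_0+2d$. An integration by parts gives Hardy's inequality
$$K^2\int_{x_2}^1\rho\,|\psi-\psi(x_2)|^2\le4D.$$
Also $\psi(x_2)^2\le B$ and $K^2\int_{x_0+3d}^1\rho\le1$. Therefore $K^2\int_{x_0+3d}^1\rho\psi^2\le8D+2B$. The left part of the interval is treated in the same way.

Altogether, with an absolute constant $C$,
$$\int_0^1\rho|G(\psi)|\le C(d+\eta)D+C\psi(x_0)^2.$$
By Lemma 3.2, the time integral of $\psi(x_0)^2$ is at most $C_d\sqrt T\,X$. Choosing $d$, $\eta$ and $T_0$ small proves the lemma. ∎

### 3.2. Proof of Theorem 1.2

Choose $\xi\in C_c^\infty(x_0,x_0+d)$ and $0\le w^\sharp\in C_c^\infty(x_0-d,x_0)$, both of integral $1$. Suppose that a solution with $w_0=\varepsilon w^\sharp$ satisfies (3.1) and $w(T)=0$. Define
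$$\sigma(x)=\int_0^x\big(\rho-\|\rho\|_{L^1}\xi\big).$$
Then $\sigma\in W^{2,\infty}\cap H^1_0$, $|\sigma'|\le C_d\rho$ and $|\sigma''|\le C_dK\rho$. Moreover, $\sigma\ge d$ on $\operatorname{supp}w^\sharp$.

By Lemma 3.1, $\int_{J_1}|S(\psi)|\le C_d\|\psi\|_{H^1(J_1)}^2$. Lemmas 3.2 and 3.3 then give
$$\iint_{Q_T}\sigma'S(\psi)\ge\frac X4,\qquad\iint_{Q_T}\rho|S(\psi)|\le X.\tag{3.4}$$

We next estimate $Y=\iint_{Q_T}\rho|w|$. By the method of images, the Dirichlet heat kernel of $\gamma\partial_x^2$ satisfies $|\partial_yH_t(x,y)|\le Ct^{-1}e^{-|x-y|^2/(Ct)}$ for $t\le1$. Since $\rho(x)\le e^{K|x-y|}\rho(y)$ and $K^2T\le1$,
$$\int_0^1\rho(x)|\partial_yH_t(x,y)|\,dx\le Ct^{-1/2}\rho(y)\qquad(t\le T).$$
Duhamel's formula for $w_t-\gamma w_{xx}=-(S(\psi)+\bar uw+w^2/2)_x$ now gives
$$Y\le T\varepsilon+C\sqrt T\,\big(X+\eta T^{-1/2}Y\big).$$
Hence $Y\le C\sqrt T(\varepsilon+X)$ for small $\eta$.

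Finally, test the velocity equation with $\sigma$. Using (3.4),
$$
\begin{aligned}
0=\int\sigma w(T)&=\varepsilon\int\sigma w^\sharp+\iint\sigma'S(\psi)+\iint\big(\gamma\sigma''+\bar u\sigma'+\tfrac12\sigma'w\big)w\\
&\ge d\varepsilon+\tfrac14X-C_dKY\\
&\ge d\varepsilon+\tfrac14X-C_d\sqrt\eta\,(\varepsilon+X).
\end{aligned}
$$
The last line is positive for small $\eta$. This contradiction proves the theorem with $c=\eta$. ∎

Together with Lemma 2.1(ii), Theorem 1.2 shows that $T^*\ge T_0>0$ whenever $\mathcal O$ is not dense.

## 4. An obstruction in arbitrary time

In this section we prove item 3 of Theorem 1.3. Replacing $\sigma_j$ by $-\sigma_j$ if needed, we assume that $q_j\ge c_0\|\cdot\|_{H^1}^2$ on $\mathcal N_j$. Write $\lambda=\lambda_j$, and let $\|\cdot\|_*$ be the norm dual to $H^1(0,1)$. All constants are independent of $T$.

**Lemma 4.1.** *Let $\operatorname{Re}z=\lambda/2$, $f\in L^2$ and $\Psi\in D(A)$. If $(A-z)\Psi=f$ a.e. outside $\mathcal O$, then*
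$$q_j(\Psi)\ge\tfrac12c_0\|\Psi\|_{H^1}^2-C\|f\|_*^2,$$
*with $C$ independent of $z$.*

*Proof.* It suffices to find $\Phi\in D(A)$ with $(A-z)\Phi=f$ outside $\mathcal O$ and $\|\Phi\|_{H^1}\le C\|f\|_*$. Indeed, then $\Psi-\Phi\in\mathcal N_j$, and Young's inequality gives the result.

View $A-z$ as an operator from $H^2_1$ to its dual. Its form satisfies
$$\operatorname{Re}\langle(A-z)\Phi,\Phi\rangle\ge\tfrac12\|\Phi''\|^2-C\|\Phi\|^2,$$
$$|\operatorname{Im}\langle(A-z)\Phi,\Phi\rangle|\ge|\operatorname{Im}z|\,\|\Phi\|^2-C\|\Phi'\|\|\Phi\|.$$
For large $|\operatorname{Im}z|$, the Lax–Milgram lemma gives a uniformly bounded inverse.

For the remaining compact set of $z$, consider the map $(\Phi,h)\mapsto(A-z)\Phi-\chi_{\mathcal O}h$. Its range is closed, because $A-z$ is Fredholm. An element annihilating the range solves the adjoint ordinary differential equation and vanishes on $\mathcal O$, so it is zero. The map is therefore onto, with right inverses bounded locally uniformly in $z$.

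In both cases $\Phi\in D(A)$ by elliptic regularity. ∎

**Proof of Theorem 1.3, item 3.** Take $w^\sharp=e_j$. Suppose that a solution joins $(\varepsilon e_j,0)$ to $0$ and satisfies $|w|+|\psi|\le\delta\le1$. Put $\Sigma=S(\psi)+w^2/2$ and
$$X=\int_0^Te^{\lambda t}\|\psi\|_{H^1}^2\,dt,\qquad D=\int_0^Te^{\lambda t}\|w\|^2\,dt,\qquad Y=\int_0^Te^{\lambda t}\|\Sigma\|_{L^1}\,dt.$$
Note that $Y\le CX+D$.

*Step 1. The stress.* The source $f=-w\psi_x+((G''(\psi)-\beta)\psi_x)_x$ satisfies $\|f\|_*\le C\delta\|\psi\|_{H^1}$. Since $\psi(0)=\psi(T)=0$, the transform $\hat\psi(z)=\int_0^Te^{zt}\psi\,dt$ solves $(A-z)\hat\psi=\hat f$ outside $\mathcal O$. Integrate Lemma 4.1 along the line $\operatorname{Re}z=\lambda/2$ and apply Plancherel's theorem. Since $|S(\psi)-S_2(\psi)|\le C\delta\psi^2$, we obtain
$$\iint_{Q_T}e^{\lambda t}\theta_jS(\psi)\ge\big(\tfrac14c_0-C\delta\big)X.\tag{4.1}$$

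*Step 2. The velocity.* The coefficients $y_i=\langle w,\sigma_i\rangle$ solve $y_i'+\lambda_iy_i=\int\theta_i\Sigma$.

For $i\le j$, integrate backward from $T$. This gives
$$\int_0^Te^{\lambda t}|y_i|\,dt\le CY\quad(i<j),\qquad|y_j(t)|\le Ce^{-\lambda t}Y.$$

For $i>j$, integrate forward from $y_i(0)=0$. By (2.1), the function $e^{\lambda t}\big(\sum_{i>j}i^2e^{-2\lambda_it}\big)^{1/2}$ is $O(t^{-3/4})$ near $0$ and decays exponentially at infinity. It is therefore integrable. Together with the case $i<j$, this gives
$$\int_0^Te^{\lambda t}\|w-y_je_j\|\,dt\le CY.$$
Both $|y_j|$ and $\|w-y_je_j\|$ are at most $C\delta$. Hence
$$D\le C\delta Y+C\int_{\mathbb R}e^{\lambda t}\min(\delta,e^{-\lambda t}Y)^2\,dt\le C\delta Y.$$
For small $\delta$, it follows that $D\le C\delta X$.

*Step 3. Conclusion.* The equation for $y_j$ and (4.1) give
$$0=e^{\lambda T}y_j(T)=\varepsilon+\iint_{Q_T}e^{\lambda t}\theta_j\Sigma\ge\varepsilon+\big(\tfrac14c_0-C\delta\big)X.$$
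This is impossible for $\delta$ small, independently of $T$ and $\varepsilon$. By Lemma 2.1(ii), $T^*=\infty$. ∎

## 5. Local null controllability of the nonlinear system

A *loop* on $[0,T]$ is a real solution of (2.3), for some control, with $\psi(0)=\psi(T)=0$. The velocities that are reachable at second order form the cones
$$\mathcal R_T=\{\mathcal K_TS_2(\psi):\psi\text{ is a loop on }[0,T]\},\qquad\mathcal R=\bigcup_{T>0}\mathcal R_T.$$

### 5.1. Imitating a nonnegative stress

**Lemma 5.1.** *Let $\omega\subset\mathcal O$ be an open interval and $0<\tau\le1$. Let $0\le g\le M$ be measurable and vanish outside $(0,\tau)\times\omega$. For each integer $N\ge1$ there is a loop $\psi\in C_c^\infty((0,\tau)\times\omega)$ whose control $h$ satisfies*
$$\|h\|\le C\sqrt M\,(N^3+\tau^{-1}),\qquad\|\mathcal K_\tau(S_2(\psi)-g)\|\le CMN^{-1/8}.$$

*Proof.* Fix $\Theta\in C_c^\infty((0,1)^2)$ with $\iint\Theta_x^2=2$. Cut $(0,\tau)\times\omega$ into $N^2$ cells of duration $\tau/N$ and length $\ell=|\omega|/N$. On the cell with lower left corner $(t_0,x_0)$, let $\bar g$ be the mean of $g$ and set
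$$\psi=\ell\sqrt{\bar g}\;\Theta\Big(\frac{N(t-t_0)}\tau,\frac{x-x_0}\ell\Big).$$
The control $h=\psi_t+A\psi$ has the stated bound.

The function $\psi_x^2/2-g$ is $O(M)$ and has mean zero on each cell, and $\psi^2\le CM/N^2$. By (2.1), the oscillation of $e^{-\lambda_i(\tau-t)}\theta_i$ on a cell is at most $Ci^3/N$. Hence (2.2) gives
$$|\langle\mathcal K_\tau(S_2(\psi)-g),\sigma_i\rangle|\le CM\min(1/i,\ i^3/N).$$
Summing the squares, with the sum split at $i=N^{1/4}$, proves the lemma. ∎

### 5.2. A null controllable cone

Fix intervals $\omega_0\Subset\omega=(x_1,x_2)\Subset\mathcal O$, and put
$$b=\big((x-x_1)(x_2-x)\big)_+^4,\qquad w_*=b'.$$
Near $x_1$ and $x_2$ we have $\gamma b''-\bar ub'\ge0$. So there is $\kappa_*\ge1$ such that $\kappa_*b+\gamma b''-\bar ub'\ge b$ everywhere.

Let $\Gamma(\tau)=e^{C_0/\tau^m}$. We take $C_0$ so large that, for $0<\tau\le1$:

- $\Gamma(\tau)\ge1/\tau$;
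- the function $g$ of Lemma 2.2 satisfies $|g|\le\Gamma(\tau)\|y\|\,b$;
- equation (2.3) has null controls with $\|h\|+\|\psi\|_{\mathcal Z_\tau}\le\Gamma(\tau)\|\psi_0\|$.

**Lemma 5.2.** *There is $a_0>0$ with the following property. Let $0<a\le a_0$, $0<\tau\le1$ and $\kappa\ge\kappa_*$ satisfy $\kappa+\Gamma(\tau)\le a^{-0.001}$. Assume that*
$$\|w_0-a^2w_*\|\le a^2e^{-\kappa\tau}/\Gamma(\tau),\qquad\|\psi_0\|\le a^{4/3}.$$
*Then there is a control with $\|h\|\le a^{0.69}$ for which the solution of (1.2) has norm $O(a^{0.69})$ in $\mathcal W_\tau\times\mathcal Z_\tau$ and satisfies*
$$\|w(\tau)-a^2e^{-\kappa\tau}w_*\|\le a^{2.011},\qquad\|\psi(\tau)\|\le a^{1.37}.$$

*Proof.* The function $a^2e^{-\kappa t}w_*$ solves $w_t+Lw=-g^*_x$, where
$$g^*=a^2e^{-\kappa t}(\kappa b+\gamma b''-\bar ub')\ge a^2e^{-\kappa\tau}b.$$
Apply Lemma 2.2 to $y=w_0-a^2w_*$. The resulting function $g_1$ satisfies $|g_1|\le g^*$. Thus $g=g^*+g_1$ satisfies
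$$0\le g\le Ca^{1.999},\qquad e^{-\tau L}w_0+\mathcal K_\tau g=a^2e^{-\kappa\tau}w_*.$$

Apply Lemma 5.1 to $g$ with $N=\lceil a^{-0.1}\rceil$. We get a loop $\psi^o$ whose control has norm at most $Ca^{0.6995}$, and
$$\|\mathcal K_\tau(S_2(\psi^o)-g)\|\le Ca^{2.0115}.$$
Let $\psi^n$ be a solution of (2.3) joining $\psi_0$ to $0$, with control and $\mathcal Z_\tau$ norm at most $a^{1.332}$. Let $h$ be the sum of the two controls.

For small $a$, Lemma 2.1(i) applies with $r=a^{0.69}$ and $\psi^1=\psi^o+\psi^n$. Since $\psi^1(\tau)=0$, it gives $\|\psi(\tau)\|\le Ca^{1.38}$. By bilinearity,
$$\|\mathcal K_\tau(S_2(\psi^1)-S_2(\psi^o))\|\le Cr\,a^{1.332}=Ca^{2.022}.$$
The total error in the velocity is therefore at most $C(a^{2.0115}+a^{2.022}+a^{2.07})$. Taking $a_0$ small removes the constants. ∎

**Proposition 5.3.** *For each $\tau_0\in(0,1]$ there is $\delta>0$ such that, for all small $a$, any data with*
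$$\|w_0-a^2w_*\|\le\delta a^2,\qquad\|\psi_0\|\le a^{4/3}$$
*can be driven to $0$ in time $2\tau_0$ by a control of norm $O(a^{0.69})$.*

*Proof.* Take $\delta=e^{-\kappa_*\tau_0}/\Gamma(\tau_0)$, and apply Lemma 5.2 with $\tau=\tau_0$ and $\kappa=\kappa_*$. Put $a_1=ae^{-\kappa_*\tau_0/2}$. For small $a$, the new state satisfies, with $k=1$,
$$\|w-a_k^2w_*\|\le a_k^{2.003},\qquad\|\psi\|\le a_k^{4/3}.\tag{5.1}$$

For $k\ge1$ define
$$a_{k+1}=a_k^{1.001},\qquad\tau_k=\big(\log(1/a_k)\big)^{-1/(2m)},\qquad\kappa_k=0.002\,\tau_k^{-1}\log(1/a_k).$$
Then $a_k^2e^{-\kappa_k\tau_k}=a_k^{2.002}=a_{k+1}^2$ and $\Gamma(\tau_k)=\exp\big(C_0\sqrt{\log(1/a_k)}\big)$. If $a$ is small, then $\kappa_k\ge\kappa_*$ and $\kappa_k+\Gamma(\tau_k)\le a_k^{-0.001}$ for all $k$. So (5.1) allows us to apply Lemma 5.2 with $(a_k,\tau_k,\kappa_k)$. Its conclusion implies (5.1) for $k+1$, because
$$2.011>1.001\cdot2.003\qquad\text{and}\qquad1.37>1.001\cdot\tfrac43.$$

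The times $\tau_k$ decrease geometrically, and $\sum_{k\ge1}\tau_k\le\tau_0$ for small $a$. The norms of the successive controls and solutions have sum $O(a^{0.69})$. Their concatenation is thus a solution that reaches $0$ at time $\sum_{k\ge0}\tau_k$. We extend it by zero. ∎

**Corollary 5.4.** *If $w_*\in\overline{\mathcal R}$, then $T^*<\infty$. If $w_*\in\overline{\mathcal R_T}$, then $T^*\le T$.*

*Proof.* Fix $\tau_0$, and let $\delta$ be given by Proposition 5.3. Choose $p\in\mathcal R_T$ with $\|p-w_*\|<\delta/2$; in the first case $T$ may depend on $\tau_0$. Let $h_1$ be the control of the corresponding loop.

For $\|w_0\|+\|\psi_0\|\le a^3$, use the control $ah_1$. Lemma 2.1(i) gives $w(T)=a^2p+O(a^3)$ and $\psi(T)=O(a^2)$. For small $a$, Proposition 5.3 then drives the state to $0$ at time $T+2\tau_0$. The whole control tends to $0$ with $a$, so $T^*\le T+2\tau_0$. ∎

### 5.3. Proof of Theorem 1.3

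Item 3 was proved in Section 4, and the "only if" part of item 1 in Section 3.

**Item 1, "if" part.** Let $\mathcal O$ be dense and $T\le1$. Consider all $\mathcal K_Tg$ where $g\ge0$ is bounded and is supported, in $x$, in a finite union of intervals of $\mathcal O$. They form a convex cone. By Lemma 5.1, applied on disjoint intervals, this cone lies in $\overline{\mathcal R_T}$.

Suppose that it is not dense in $L^2$. The Hahn–Banach theorem gives $\sigma_T\ne0$ such that $\sigma(t)=e^{-(T-t)L^*}\sigma_T$ satisfies $\iint\sigma_xg\ge0$ for all such $g$. Then $\sigma_x\ge0$ on $(0,T)\times\mathcal O$, and hence on $Q_T$. The Dirichlet conditions force $\sigma=0$, a contradiction.

Thus $\overline{\mathcal R_T}=L^2$ for all $T\le1$, and Corollary 5.4 gives $T^*=0$.

**Item 2.** By Corollary 5.4, it suffices to prove that $\overline{\mathcal R}=L^2$.

*Step 1. For each $j$, the functional $\langle\cdot,\sigma_j\rangle$ maps $\mathcal R$ onto $\mathbb R$.* Take $\Psi\in\mathcal N_j$ with $q_j(\Psi)\ne0$, and let $z$ be its parameter. If $z$ is real, we may take $\Psi$ real: one of $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ gives $q_j$ the same sign.

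The function $\operatorname{Re}(e^{-zt}\Psi)$ solves (2.3) on $[0,s]$ for a suitable control. We turn it into a loop $\psi$ on $[0,s+1]$ by two modifications. On $[0,1]$, subtract a solution joining $\operatorname{Re}\Psi$ to $0$. On $[s,s+1]$, drive the state, which is $O(e^{-\lambda_js/2})$, to $0$. As $s\to\infty$, each modification changes $\int e^{\lambda_jt}q_j(\psi)\,dt$ by $O(1)$. Therefore
$$2e^{\lambda_j(s+1)}\langle\mathcal K_{s+1}S_2(\psi),\sigma_j\rangle=\int_0^{s+1}e^{\lambda_jt}q_j(\psi)\,dt=c_z\,s\,q_j(\Psi)+O(1),$$
where $c_z=1$ if $z$ is real and $c_z=1/2$ otherwise. By hypothesis both signs are obtained. Since $\mathcal R$ is a cone, the claim follows.

*Step 2. Induction on the modes.* Let $\mathcal E_n=\operatorname{span}(e_1,\dots,e_n)$. We prove that $\overline{\mathcal R}+\mathcal E_n\subset\overline{\mathcal R}$. This is trivial for $n=0$; assume it for $n-1$.

Let $p\in\mathcal R_T$ and $\alpha\in\mathbb R$. By Step 1, choose $\tilde p\in\mathcal R$ with $\langle\tilde p,\sigma_n\rangle=\alpha$. Run a multiple of the loop for $\tilde p$, wait, and then run the loop for $p$. This shows that
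$$p+e^{\lambda_ns}e^{-sL}\tilde p\in\mathcal R\qquad(s\ge T).$$
The induction hypothesis allows us to remove the first $n-1$ modes of the second term. Thus
$$p+\alpha e_n+\sum_{i>n}e^{-(\lambda_i-\lambda_n)s}\langle\tilde p,\sigma_i\rangle e_i\in\overline{\mathcal R}.$$
Letting $s\to\infty$ gives $p+\alpha e_n\in\overline{\mathcal R}$, and the induction closes.

Since $0\in\mathcal R$, the set $\overline{\mathcal R}$ contains every $\mathcal E_n$. Hence it equals $L^2$. ∎

## 6. Examples with finite and infinite minimal time

We have $C_c^\infty(\mathcal O)\subset\mathcal N_j$. If $\theta_j$ changes sign in $\mathcal O$, concentrated bump functions show that $q_j$ takes both signs. By Sturm's comparison theorem, this is the case for all large $j$.

### 6.1. The fluid at rest

**Proof of Theorem 1.4, item 1.** We already know that $T^*>0$. Here $\sigma_j=\sqrt2\sin j\pi x$ does not depend on $\gamma$, and $\lambda_j=\gamma j^2\pi^2$. By the observation above and Theorem 1.3, it suffices to show, for each fixed $j$, that $q_j$ takes both signs on $\mathcal N_j$ when $\gamma$ is small or large.

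Choose $x_0\in\mathcal O$ with $\sigma_j(x_0)\ne0$. Take a smooth $\xi:[0,1]\to[0,1]$ that passes from $1$ to $0$ inside a short interval around $x_0$, compactly contained in $\mathcal O$. If $k^4+\beta k^2=\lambda_j/2$, then
$$\Psi_1=\xi\cos kx,\qquad\Psi_2=(1-\xi)\cos k(1-x)$$
belong to $\mathcal N_j$, with $z=\lambda_j/2$.

As $\gamma\to\infty$, choose the positive root $k\to\infty$. Then
$$k^{-2}q_j(\Psi_1)\to\tfrac12\int\theta_j\xi^2,\qquad k^{-2}q_j(\Psi_2)\to\tfrac12\int\theta_j(1-\xi)^2.$$
If the transition interval is short, these limits are close to $\frac12\sigma_j(x_0)$ and $-\frac12\sigma_j(x_0)$. So they have opposite signs.

As $\gamma\to0$, choose the real root $k^2\to0$. Take $g\in C_c^\infty(\mathcal O)$ with $\int\theta_jg\ne0$. For real $s$, the function $\Psi_1+\Psi_2+sg$ lies in $\mathcal N_j$ and tends to $1+sg$ in $H^1$. Since $\int\theta_j=0$,
$$q_j(1+sg)=-2\beta s\int\theta_jg+s^2q_j(g).$$
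This takes both signs for small $s$, and the signs persist for small $\gamma$. ∎

### 6.2. A flow directed toward the control region

**Proof of Theorem 1.4, item 2.** Fix $v_0\in C^\infty([0,1])$ with $v_0(0)=0$ and $v_0(x)=x-1$ on $[1/5,1]$. Let $v=\alpha v_0$, $\bar u=\gamma v$ and $U=\alpha\gamma$.

Then $\lambda_1=\gamma\ell(\alpha)$, and $\ell(\alpha)$ and $\theta_1$ do not depend on $\gamma$. They depend continuously on $\alpha$. As $\alpha\to0$, we have $\ell(\alpha)\to\pi^2$ and $\theta_1\to\sqrt2\pi\cos\pi x$ uniformly. So we can fix an arbitrarily small $\alpha>0$ such that
$$0<\max_{[0,1/4]}\theta_1\le2\min_{[0,1/4]}\theta_1,\qquad n_*:=\frac{\ell(\alpha)}{2\alpha}\notin\mathbb Z.$$
Note that $\lambda_1/2=n_*U$. We show that $q_1$ is coercive on $\mathcal N_1$ for large $U$. Constants are independent of $U\ge1$ and of $z$.

*Step 1. Reduction to the uncontrolled region.* For $\Psi\in H^1$, put $\Psi^\flat=(\Psi-\Psi(1/4))\chi_{(0,1/4)}$. The Poincaré inequality gives $\|(\Psi^\flat)'\|^2\ge4\pi^2\|\Psi^\flat\|^2$. Since $\beta\le8$,
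$$q_1(\Psi^\flat)\ge\Big(1-\frac{16}{4\pi^2}\Big)\Big(\min_{[0,1/4]}\theta_1\Big)\|(\Psi^\flat)'\|^2.$$
Also $\|\Psi-\Psi^\flat\|_{H^1}\le C\|\Psi\|_{H^1(1/4,1)}$. Hence, for some $c>0$,
$$q_1(\Psi)\ge c\|\Psi\|_{H^1}^2-C\|\Psi\|_{H^1(1/4,1)}^2.$$
It therefore suffices to prove that
$$\|\Psi\|_{H^1(1/4,1)}\le CU^{-1}\qquad\text{for }\Psi\in\mathcal N_1\text{ with }\|\Psi\|_{H^1}=1.\tag{6.1}$$

*Step 2. High derivatives.* In the variable $y=1-x\in[0,4/5)$, such a function solves
$$\Psi''''-\beta\Psi''+Uy\Psi'=z\Psi,\qquad\Psi'(0)=\Psi'''(0)=0.$$
By uniqueness for this ordinary differential equation, it extends to a smooth even solution on $|y|<4/5$. Its derivatives $\Psi_k=\Psi^{(k)}$ satisfy
$$\Psi_k''''-\beta\Psi_k''+Uy\Psi_k'+(kU-z)\Psi_k=0.\tag{6.2}$$

Write $\|\cdot\|_s$ for the norm of $L^2(-s,s)$. For $3/4\le s<s'<4/5$, take $\zeta\in C_c^\infty(-s',s')$ even, nonincreasing in $|y|$ and equal to $1$ on $[-s,s]$. Multiply (6.2) by $\zeta^4\overline{\Psi_k}$ and take real parts. The transport term contributes
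$$-\frac U2\int(y\zeta^4)'|\Psi_k|^2\ge-\frac U2\int\zeta^4|\Psi_k|^2.$$
Treating the commutators as in (3.2), we obtain
$$\frac12\int\zeta^4|\Psi_{k+2}|^2+U\Big(k-n_*-\frac12\Big)\int\zeta^4|\Psi_k|^2\le C_{s,s'}\|\Psi_k\|_{s'}^2.\tag{6.3}$$

This has two consequences. First, $\|\Psi_{k+2}\|_s\le CU^{1/2}\|\Psi_k\|_{s'}$ for every $k$. Starting from $k=0,1$, each $\|\Psi_k\|_s$ is bounded by a power of $U$. Second, let $n=\lceil n_*\rceil+1$. For $k\ge n$, (6.3) gives $\|\Psi_k\|_s\le CU^{-1/2}\|\Psi_k\|_{s'}$.

Applying the second estimate finitely many times on nested intervals, we get
$$\|\Psi_k\|_{3/4}\le CU^{-1}\qquad(n\le k\le n+4).\tag{6.4}$$
In particular, $|\Psi_k(0)|\le CU^{-1}$ for $n\le k\le n+3$.

*Step 3. Low derivatives.* At $y=0$, equation (6.2) reads
$$(z-kU)\Psi_k(0)=\Psi_{k+4}(0)-\beta\Psi_{k+2}(0).$$
We have $|z-kU|\ge U\operatorname{dist}(n_*,\mathbb Z)$. Downward induction gives $|\Psi_k(0)|\le CU^{-1}$ for all $k<n$. Taylor's formula and (6.4) now yield (6.1).

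Thus $q_1$ is coercive on $\mathcal N_1$ for all large $\gamma$, and item 3 of Theorem 1.3 applies. ∎

## 7. Further remarks and open problems

*Large controls.* The conclusions $T^*>0$ and $T^*=\infty$ concern small controls. We do not claim that null controllability fails for controls of unrestricted size. For those, Theorem 1.2 and item 3 of Theorem 1.3 give lower bounds on the amplitude of the trajectory.

*The exponent in Theorem 1.2.* The amplitude $T^{-1/2}$ is the one at which the nonlinear diffusion $(4\psi^3)_{xx}$ crosses a distance of order one in time $T$. We have not proved a matching upper bound.

*The remaining parameters.* If some $q_j$ is semidefinite on $\mathcal N_j$ and none is coercive, Theorem 1.3 does not say whether $T^*$ is finite. For the fluid at rest, Theorem 1.4 leaves open a compact interval of viscosities, depending on $\mathcal O$. It would also be interesting to determine the value of $T^*$ when it is finite and positive.
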